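\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{mathpazo}
\theoremstyle{definition}
\newtheorem*{defn}{Definition}
\newtheorem{ex}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{asn}{Assumption}

\title{Bargaining with Absentmindedness\\ at Every Discount Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A bargainer who cannot tell how close the deadline is may turn down an ultimatum. \citet{witt} characterizes the equilibria of such a negotiation when there are two possible agreements and the discount factor exceeds an unspecified threshold. I characterize the equilibria of that game for every discount factor and every horizon. The known equilibrium with delay requires a discount factor exponentially close to one as the horizon grows. At lower discount factors, delay takes the form of a sure concession at the deadline or of a war of attrition, and these forms survive as offers become frequent. For any finite menu of agreements that the parties rank in opposite orders, I give a necessary and sufficient condition for delay. Among equilibria that are Markov on the path of play, I also find the exact range of discount factors on which the earlier list of outcomes extends to such menus.
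\end{abstract}

\newpage

\begin{quote}
\itshape Depend upon it, Sir, when a man knows he is to be hanged in a fortnight, it concentrates his mind wonderfully.

\hfill --- {\normalfont Samuel Johnson, in Boswell's \textit{Life of Johnson}}
\end{quote}

\section{Introduction}

A deadline disciplines only those who can see it coming. \citet{witt} builds a theory of bargaining delay on this observation. A proposer has $T$ chances to offer one of two actions to a respondent who is \textit{absentminded}, in that he cannot tell one period from another. The main theorem of that paper says that sufficiently patient players have three kinds of equilibria. In two of them, the parties agree at once. In the third, the \textit{mixing equilibrium}, the proposer demands her favorite action until the last period, and then randomizes between conceding and risking a breakdown.

That theorem does not say how patient the players must be, what happens when they are less patient, or what happens when there are more than two actions. The first question turns out to matter a great deal. Suppose each party values its favorite action at twice the other action, and there are twenty periods. Then the mixing equilibrium exists only if the discount factor $\delta$ exceeds roughly $0.99998$.

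I first solve the two-action game for every $\delta$ and $T$ (Theorem \ref{T:binary}). When $T\geq3$, there are three explicit thresholds $\delta_0<\delta_1<\delta_2$. Below $\delta_0$, the proposer gets her way immediately. Between $\delta_0$ and $\delta_1$, every equilibrium with delay is a \textit{war of attrition}, in which the proposer is indifferent about when to give in. Between $\delta_1$ and $\delta_2$, there is a single equilibrium with delay, in which she holds out until the deadline and then concedes for sure. The mixing equilibrium exists exactly when $\delta>\delta_2$.

The reason is simple. To make the proposer willing to risk a breakdown, the respondent must accept her demand with a probability that does not depend on $T$. But a respondent who accepts that often is very unlikely to reach a distant deadline, which is the only time a concession comes. A tiny cost of waiting then makes him strictly prefer to accept. Hence $1-\delta_2$ vanishes exponentially in $T$, at a rate I compute. At lower discount factors he accepts less often, and the proposer no longer risks a breakdown. When offers become frequent, the mixing equilibrium disappears, while the two new classes generate delay in real time.

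I then allow any finite menu of actions that the parties rank in opposite orders. Delay is possible if and only if, for some pair of adjacent actions, the respondent is willing to wait one period to get the better one (Theorem \ref{T:gap}). This holds for every horizon and with history-dependent offers. Finally, I extend the patient-player characterization to every such menu, with an exact threshold (Theorem \ref{T:patient}). Above the threshold, an equilibrium that is Markov on the path of play yields either immediate agreement or the mixing outcome for some pair of actions, and all of these outcomes occur. At or below it, some pair has no mixing outcome.

\subsection*{Related Literature}

The closest work is \citet{witt}, from which I take the model and the solution concept. Three of the five classes in Theorem \ref{T:binary} are due to that paper. It also studies a continuum of offers when $T=2$. In that setting it shows that delay requires $\delta=1$, and that on-path Markov equilibria with delay use two offers (Propositions 6 and 7 there). I borrow the on-path Markov property from that analysis, along with the idea of deterring unexpected offers by letting a concession follow them. With longer horizons and discounting, the proposer might concede in several steps. Ruling this out all the way down to the exact threshold is the main work in Theorem \ref{T:patient}.

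Absentmindedness was introduced by \citet{pr}. The multiselves approach follows \citet{ahp} and \citet{lms}. Multiselves optimality is known to be a first-order condition for ex-ante optimality, and it need not be sufficient \citep[see][]{tocg}. Section \ref{S:exante} shows that the difference matters in this game. \citet{ss} discuss deliberate forgetting as a commitment device in bargaining.

Wars of attrition and deadline effects are familiar under perfect recall, both with complete information \citep{hww} and in reputational bargaining \citep{ag,fanning}. Here the respondent has one indifference condition for each offer rather than one for each date, which leaves the timing of concessions much less constrained. \citet{dsw} show that a smallest money unit restores multiplicity in alternating-offer bargaining. Gaps in the menu play a similar role in Theorem \ref{T:gap}.

\section{Model}\label{S:model}

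There are $n\geq2$ actions and $T\geq2$ periods. In each period the proposer (she) offers an action $x\in\{1,\dots,n\}$, and the respondent (he) accepts or rejects it. Agreement on $x$ in period $t$ ends the game and pays $\delta^{t-1}v_x$ to the proposer and $\delta^{t-1}u_x$ to the respondent, where $0<\delta\leq1$. If all $T$ offers are rejected, both receive $0$.

\begin{asn}[Opposed Preferences]
$v_1>\dots>v_n>0$ and $0<u_1<\dots<u_n$.
\end{asn}

I maintain this assumption throughout. The game in \citet{witt} is the case $n=2$, with $(v_1,v_2,u_1,u_2)$ written there as $(u_P^P,u_R^P,u_P^R,u_R^R)$.

The respondent observes only the current offer. His strategy is a vector $p$, where $p_x$ is the probability that he accepts $x$. As in \citet{witt}, he always accepts his favorite action, so $p_n=1$. The proposer has perfect recall. Her strategy $\sigma$ maps each history of rejected offers to a distribution over offers.

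A \textit{node} $h=(x_1,\dots,x_t)$ is a situation in which $x_1,\dots,x_{t-1}$ have been rejected and $x_t$ is on the table. Write $|h|=t$, and let $H_x$ be the set of nodes whose current offer is $x$. Let $\rho(h)$ be the probability of reaching $h$. A node is \textit{on path} if $\rho(h)>0$, and an offer $x$ is on path if some node in $H_x$ is. Let $U(h)$ be the respondent's expected payoff under $(\sigma,p)$ after a rejection at $h$, discounted to period $|h|+1$. Thus $U(h)=0$ if $|h|=T$.

\begin{defn}[MBE]
Strategies $(\sigma,p)$ and beliefs $\alpha_x\in\Delta(H_x)$ form a Multiselves Bargaining Equilibrium if
\begin{enumerate}[(i)]
\item $\sigma$ is optimal against $p$ after every history;
\item for each on-path offer $x$, $\alpha_x$ is proportional to $\rho$ on $H_x$;
\item for each $x<n$,
\[
p_x\in\arg\max_{q\in[0,1]}\sum_{h\in H_x}\alpha_x(h)\,\delta^{|h|-1}\big(qu_x+(1-q)\delta U(h)\big);
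\]
\item $p_x>0$ for each on-path offer $x$.
\end{enumerate}
\end{defn}

For $n=2$ this is the definition in \citet{witt}.\footnote{That paper also imposes (iv) on offers made in unreached periods. The difference matters only when $\delta=1$, and it does not change the set of outcomes.} An \textit{outcome} is the induced distribution over sequences of offers and responses. An MBE has \textit{delay} if period $2$ is reached with positive probability.

The respondent's incentives are summarized by his \textit{gain from rejecting} $x$,
\begin{equation}\label{E:gain}
G_x=\sum_{h\in H_x}\rho(h)\,\delta^{|h|-1}\big(\delta U(h)-u_x\big).
\end{equation}
For an on-path offer $x<n$, conditions (ii)--(iv) say that either $p_x=1$ and $G_x\leq0$, or $0<p_x<1$ and $G_x=0$.

\section{Analysis}\label{S:analysis}

In this section $n=2$. I call action $1$ the \textit{demand} and action $2$ the \textit{concession}. Only demands are ever rejected, so a proposer strategy is a vector $(\sigma_1,\dots,\sigma_T)$, where $\sigma_t$ is the probability of a demand in period $t$. I write $p$ for $p_1$.

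Two acceptance probabilities govern the proposer's behavior:
\begin{equation}\label{E:ps}
\bar p=\frac{(1-\delta)v_2}{v_1-\delta v_2}\qquad\text{and}\qquad p^*=\frac{v_2}{v_1}>\bar p.
\end{equation}
At $p^*$ she is indifferent in the last period. At $\bar p$ she is indifferent between conceding now and making one more demand before conceding.

The respondent's behavior is governed by the following functions of $p\in[0,1)$:
\begin{equation}\label{E:phi}
\phi_\ell(p)=1+(1-\delta)\sum_{s=1}^{\ell}\big[\delta(1-p)\big]^{-s}\quad(\ell\geq0),
\qquad
\Phi_m(p)=\frac1m\sum_{\ell=0}^{m-1}\phi_\ell(p)\quad(m\geq1).
\end{equation}
Suppose he knew that exactly $\ell$ further demands would precede a concession, and that he would accept each of them with probability $p$. He would be willing to reject the current demand if and only if $\delta u_2\geq u_1\phi_\ell(p)$. An absentminded respondent who faces a run of $m$ demands does not know where in the run he is. Lemma \ref{L:run} in the Appendix shows that he uses the simple average $\Phi_m$ of these hurdles. His gain from rejecting is
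\begin{equation}\label{E:g}
g_m(p)=m\big[\delta(1-p)\big]^{m-1}\big(\delta u_2-u_1\Phi_m(p)\big).
\end{equation}

Let $\delta_0=u_1/u_2$. Define $\delta_1(T)$ and $\delta_2(T)$ as the values of $\delta$ that solve, respectively,
\begin{equation}\label{E:thresholds}
\delta u_2=u_1\Phi_{T-1}(\bar p)\qquad\text{and}\qquad \delta u_2=u_1\Phi_{T-1}(p^*),
\end{equation}
where $\Phi_{T-1}$ and $\bar p$ both vary with $\delta$.

\begin{thm}[Equilibrium Characterization]\label{T:binary}
Let $n=2$ and $T\geq2$. Each equation in \eqref{E:thresholds} has a unique solution in $(0,1]$. If $T=2$ then $\delta_0=\delta_1=\delta_2$, and if $T\geq3$ then $\delta_0<\delta_1<\delta_2<1$. For every $\delta\in(0,1]$, the MBE strategy profiles are exactly the following.
\begin{enumerate}
\item (Proposer Preferred): $\sigma_t=1$ for all $t$, and $p=1$. This is an MBE for every $\delta$.

\item (Respondent Preferred): $\sigma_1=\sigma_T=0$ and $p\leq\bar p$. The remaining $\sigma_t$ are $0$ if $p<\bar p$ and are arbitrary if $p=\bar p$. These are MBE if and only if $\delta\geq\delta_0$.

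\item (Attrition): $p=\bar p$, $\sigma_1>0$, $\sigma_T=0$, and
\begin{equation}\label{E:attrition}
\sum_{m=1}^{T-1}\sigma_1\cdots\sigma_m(1-\sigma_{m+1})\,g_m(\bar p)=0.
\end{equation}
Such profiles exist if and only if $\delta_0\leq\delta\leq\delta_1$.

\item (Deadline): $\sigma=(1,\dots,1,0)$, and $p\in(\bar p,p^*]$ solves $\delta u_2=u_1\Phi_{T-1}(p)$. If $T\geq3$, such a $p$ exists if and only if $\delta_1<\delta\leq\delta_2$, and it is unique. If $T=2$, one exists if and only if $\delta=\delta_0$, and then every $p\in(\bar p,p^*]$ qualifies.

\item (Mixing): $\sigma_t=1$ for $t<T$, $p=p^*$, and $\sigma_T\in(0,1)$ is given by
\begin{equation}\label{E:mixing}
\frac{\sigma_T}{1-\sigma_T}=\frac{(T-1)\big(\delta u_2-u_1\Phi_{T-1}(p^*)\big)}{T\,\delta(1-p^*)\,u_1\Phi_T(p^*)}.
\end{equation}
This profile exists if and only if $\delta>\delta_2$.
\end{enumerate}
\end{thm}

Classes 3, 4 and 5 are the ones with delay. Their ranges cover $[\delta_0,1]$, so delay is possible if and only if $\delta\geq u_1/u_2$, whatever the horizon. A breakdown is possible only in class 5.

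Theorem 1 of \citet{witt} lists classes 1, 2 and 5, up to play in unreached periods. That list is therefore the set of equilibrium outcomes exactly when $\delta>\delta_2$. The proof given there argues that a proposer who concedes in period $T$ also concedes in every earlier period. This step fails for $\bar p\leq p\leq p^*$, which is where classes 3 and 4 lie.

\begin{ex}\label{X:three}
Let $T=3$, $(u_1,u_2)=(1,2)$ and $(v_1,v_2)=(2,1)$. Then $\delta_0=1/2$, $\delta_1=2/3$ and $\delta_2=1/\sqrt2$. At $\delta=7/10$, the only MBE with delay has $\sigma=(1,1,0)$ and $p=13/28$. Rejecting loses the respondent $3/20$ in period $1$ and gains him $2/5$ in period $2$. Period $2$ carries the weight $\delta(1-p)=3/8$, so he is indifferent.
\end{ex}

\subsection{Long Horizons and Frequent Offers}

The range of the mixing equilibrium shrinks very quickly with the horizon.

\begin{cor}\label{C:rate}
Let $n=2$ and fix the payoffs. As $T\to\infty$,
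\[
1-\delta_2(T)\sim\frac{u_2-u_1}{u_1}\,(p^*)^2\,T\,(1-p^*)^{T-2}.
\]
For fixed $\delta\in[\delta_0,1)$ and all large $T$, every MBE with delay is an attrition equilibrium.
\end{cor}

Now fix a deadline $D>0$ in real time and a discount rate $r>0$. Let offers be made at intervals of length $D/T$, so that $\delta=e^{-rD/T}$. Define
\[
\Psi(\lambda,d)=1+\frac{r}{r+\lambda}\left(\frac{e^{(r+\lambda)d}-1}{(r+\lambda)d}-1\right),
\qquad \bar\lambda=\frac{rv_2}{v_1-v_2},
\]
and let $D^*>0$ be the unique solution of $\Psi(\bar\lambda,D^*)=u_2/u_1$. Write $E_\lambda$ for an exponential random variable with rate $\lambda$.

\begin{cor}\label{C:frequent}
Let $n=2$ and $\delta=e^{-rD/T}$. For all large $T$, every MBE ends in agreement with probability one. Moreover:
\begin{enumerate}[(i)]
\item If $D<D^*$, then for all large $T$ the deadline equilibrium is the only MBE with delay. Its real time of agreement converges in distribution to $\min\{E_\lambda,D\}$, where $\lambda>\bar\lambda$ solves $\Psi(\lambda,D)=u_2/u_1$.
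\item If $D>D^*$, then for all large $T$ every MBE with delay is an attrition equilibrium. Along some sequence of these, the real time of agreement converges in distribution to $\min\{E_{\bar\lambda},D^*\}$.
\end{enumerate}
\end{cor}

In a mixing equilibrium the expected number of offers is at most $1/p^*$. In the equilibria of Corollary \ref{C:frequent} it grows in proportion to $T$. With a short deadline, deals arrive at a constant rate, and the remaining probability $e^{-\lambda D}$ is concentrated at the deadline itself.

\subsection{Ex-Ante Equilibrium}\label{S:exante}

A profile is an \textit{ex-ante equilibrium} if the proposer best responds and $p$ maximizes the respondent's expected payoff at the start of the game. Theorem 2 of \citet{witt} identifies MBE with ex-ante equilibria, and its statement carries no restriction on $\delta$. A restriction is needed.

\begin{prop}\label{P:exante}
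Let $n=2$ and $T\geq3$.
\begin{enumerate}[(i)]
\item In a deadline equilibrium, $p$ is the unique \emph{minimizer} of the respondent's ex-ante payoff against $\sigma$.
\item There is an $\epsilon>0$ such that, for $\delta_2<\delta<\delta_2+\epsilon$, the mixing equilibrium is not an ex-ante equilibrium.
\end{enumerate}
\end{prop}

In Example \ref{X:three} the respondent earns $103/112$, although always accepting would earn him $1$. The deadline equilibrium thus describes a respondent who actually loses track of time. A committee that chose a standing acceptance rule in advance would not play it. Part (ii) also shows that the threshold in \citet{witt}, which is chosen to make $p^*$ ex-ante optimal, is strictly above $\delta_2$ when $T\geq3$.

\section{Extensions}\label{S:extensions}

I now allow any number of actions. The proposer can then concede gradually, and she can condition on the offers she has already made. For $j<k$, the \textit{$(j,k)$-game} is the two-action game in which $j$ is the demand and $k$ is the concession. I write $\bar p_{jk}$, $p^*_{jk}$ and $\delta_2^{jk}(T)$ for its constants in \eqref{E:ps} and \eqref{E:thresholds}.

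\subsection{Delay with Many Actions}

Call action $k$ \textit{sustainable} if $k=1$ or $u_{k-1}\leq\delta u_k$. The second condition says that the respondent weakly prefers $k$ tomorrow to the next lower action today.

\begin{thm}[Existence of Delay]\label{T:gap}
Let $n\geq2$, $T\geq2$ and $\delta\in(0,1]$.
\begin{enumerate}[(i)]
\item Action $k$ is the highest on-path offer in some MBE if and only if it is sustainable. In that case there is an MBE with immediate agreement on $k$.
\item If $k$ is sustainable and $j<k$, then the MBE outcomes whose set of on-path offers is $\{j,k\}$ are exactly the outcomes of classes 3--5 of the $(j,k)$-game. There is at least one.
\item An MBE with delay exists if and only if $\delta\geq\min_{2\leq k\leq n}u_{k-1}/u_k$.
\end{enumerate}
\end{thm}

For instance, suppose offers are multiples of a money unit $\eta$, so that $u_k=k\eta$, and let $\delta<1$. Then $k$ is sustainable if and only if $u_k\leq\eta/(1-\delta)$. Whatever the horizon, the respondent's equilibrium payoff vanishes with the money unit. This agrees with the two-period result of \citet{witt} for perfectly divisible side payments.

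\subsection{Patient Players}

An MBE is \textit{on-path Markov} if, for each $t$, the distribution of the period-$t$ offer is the same after all histories that occur with positive probability. When $n=2$, every MBE has this property. Define
\[
\delta^*(T)=\max_{1\leq i<n}\delta_2^{i,i+1}(T)<1.
\]

\begin{thm}[Exact Threshold with Many Actions]\label{T:patient}
Let $n\geq2$ and $T\geq2$. If $\delta>\delta^*(T)$, then the outcomes of on-path Markov MBE are exactly the following $n(n+1)/2$ outcomes:
\begin{enumerate}
\item for each action $k$, immediate agreement on $k$;
\item for each pair $j<k$, the outcome of the mixing equilibrium of the $(j,k)$-game.
\end{enumerate}
If $\delta\leq\delta^*(T)$, this description fails: for some $i$, no MBE whose set of on-path offers is $\{i,i+1\}$ has a positive probability of breakdown.
\end{thm}

The threshold is computed from adjacent pairs alone, yet it also rules out on-path Markov equilibria with three or more offers. To see why, suppose the proposer offered $i$ for a while, then $j>i$, and conceded further only at the deadline. The move to $j$ can be worth less than $u_j$ to the respondent, since he may go on to reject $j$. But it comes before the deadline, so he waits less for it. The proof shows that moving $\ell$ periods early scales the prize by a factor of at least $\delta^{\ell/2}$, and scales the hurdle $\Phi$ by a factor of at most $\delta^{\ell/2}$. Above the threshold he strictly prefers to wait even until the deadline for $j$. He therefore strictly prefers to reject $i$, and the proposer has no use for that offer.

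Equilibria with three offers can arise if either hypothesis is dropped.

\begin{ex}[Below the Threshold]
Let $n=T=3$, $\delta=1/2$ and $u=(1,2,4)$. Let $p_x=\bar p_{x3}$ for $x=1,2$, and let the proposer offer action $t$ in period $t$. Her value is $v_3$ in every period, and each of her offers attains it. Rejecting action $2$ is worth $\delta u_3=u_2$, and rejecting action $1$ is then worth $\delta u_2=u_1$. This is an on-path Markov MBE.
\end{ex}

\begin{ex}[History Dependence]
Let $n=T=3$, $\delta=1$, $u=(3,4,5)$, $v=(4,2,1)$ and $p=(1/10,1/2,1)$. The proposer's values in periods $1,2,3$ are $7/4$, $3/2$, $1$. Her sets of optimal offers are $\{1,2\}$, $\{2\}$, $\{2,3\}$. Let her follow the sequence $(1,2,2)$ with probability $5/23$ and $(2,2,3)$ with probability $18/23$, and play optimally elsewhere. Rejecting action $1$ is worth $\frac34u_2=u_1$, so $G_1=0$. Also $G_2=\frac5{23}\left(-\frac{18}5\right)+\frac{18}{23}\cdot1=0$. This is an MBE with three on-path offers, although $\delta>\delta^*(3)$.
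\end{ex}

I do not enumerate the equilibria with three or more on-path offers that arise outside the hypotheses of Theorem \ref{T:patient}. Theorem \ref{T:gap}(i) and (iii) do apply to them.

\section{Conclusion}

Absentmindedness generates delay under a weak condition: the respondent need only be willing to wait one period for some adjacent improvement in the terms. With two actions, it generates a risk of breakdown only under a condition that becomes exponentially demanding as the horizon grows. Between the two lie the attrition and deadline equilibria, in which the parties always agree but may take a long time to do so. With two actions and frequent offers, these are the only equilibria with delay.

\appendix
\section*{Appendix}

It is convenient to draw the proposer's offers in advance. A \textit{plan} is a sequence of offers drawn from $\sigma$ as if each were rejected, stopping at period $T$ or at the first offer $x$ with $p_x=1$. For $h=(x_1,\dots,x_t)$,
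\[
\rho(h)=\Pr(\text{the plan begins with }h)\prod_{s<t}(1-p_{x_s}).
\]
If $h$ is on path and $p_{x_t}<1$, then $U(h)$ is the conditional expectation of the respondent's payoff from the rest of the plan. So when $p_x<1$, the gain $G_x$ can be computed for each plan separately and then averaged. The first lemma does the computation for a run of identical offers.

\begin{lem}\label{L:run}
Fix $u>0$, $p\in[0,1)$ and a number $Y_0$. Let $z=\delta(1-p)$ and $Y_{\ell+1}=pu+zY_\ell$. Then for $\ell\geq0$ and $m\geq1$,
\begin{gather}
\delta Y_\ell-u=z^\ell\big(\delta Y_0-u\phi_\ell(p)\big),\label{E:run1}\\
\sum_{s=1}^m z^{s-1}(\delta Y_{m-s}-u)=mz^{m-1}\big(\delta Y_0-u\Phi_m(p)\big)=-\frac{\partial Y_m}{\partial p}.\label{E:run2}
\end{gather}
\end{lem}

\begin{proof}
The two sides of \eqref{E:run1} agree at $\ell=0$. Both satisfy the recursion $d_{\ell+1}=zd_\ell-(1-\delta)u$, the left side because $\delta p+z=\delta$. Substituting \eqref{E:run1} into the sum gives the first equality in \eqref{E:run2}. For the second, iterate $\partial_pY_{\ell+1}=-(\delta Y_\ell-u)+z\,\partial_pY_\ell$ from $\partial_pY_0=0$.
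\end{proof}

Here $Y_\ell$ is the respondent's value when he faces $\ell$ offers worth $u$, followed by a continuation worth $Y_0$. By \eqref{E:run2}, an on-path run of $m$ offers of $x$ with continuation $Y_0$ contributes a positive multiple of $\delta Y_0-u_x\Phi_m(p_x)$ to $G_x$.

By \eqref{E:phi}, $\Phi_1=1$, and both $\phi_m(p)$ and $\Phi_m(p)$ are nondecreasing in $m$ and in $p$. If $\delta<1$ and $m\geq2$, then $\Phi_m(p)$ exceeds $1$ and is strictly increasing in $p$. I also use the identity
\begin{equation}\label{E:convex}
\frac1{1-\bar p}=\delta+\frac{1-\delta}{1-p^*},
\end{equation}
which follows from \eqref{E:ps}.

\begin{proof}[\bf Proof of Theorem \ref{T:binary}]
\textbf{Thresholds.} For $p=p^*$, and by \eqref{E:convex} also for $p=\bar p$, the quantity $[\delta(1-p)]^{-1}$ is decreasing in $\delta$. In both cases, then, $\delta u_2-u_1\Phi_{T-1}(p)$ is continuous and strictly increasing in $\delta$. It is nonpositive at $\delta_0$ and positive at $1$. So $\delta_1$ and $\delta_2$ are unique and lie in $[\delta_0,1)$. Moreover,
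\begin{equation}\label{E:signs}
g_{T-1}(\bar p)\text{ has the sign of }\delta-\delta_1,\qquad g_{T-1}(p^*)\text{ has the sign of }\delta-\delta_2.
\end{equation}
If $T=2$, both thresholds equal $\delta_0$. If $T\geq3$, the strict ordering follows from $1<\Phi_{T-1}(\bar p)<\Phi_{T-1}(p^*)$ for $\delta<1$.

\medskip\noindent\textbf{Best responses.} In period $T$, the proposer's gain from demanding has the sign of $p-p^*$. In a period $t<T$, her continuation value is at least $v_2$, and $pv_1+\delta(1-p)v_2-v_2$ has the sign of $p-\bar p$. So if $p>\bar p$, she strictly prefers to demand in every $t<T$. If $p\leq\bar p$, backward induction shows that her value is $v_2$ in every period. In each $t<T$ she then strictly prefers to concede if $p<\bar p$, and is indifferent if $p=\bar p$.

For $m<T$, let $\pi_m=\sigma_1\cdots\sigma_m(1-\sigma_{m+1})$ be the probability that she plans exactly $m$ demands. Let $\pi_T=\sigma_1\cdots\sigma_T$. Every distribution on $\{0,\dots,T\}$ arises from some $\sigma$. For $p<1$, apply Lemma \ref{L:run} with $Y_0=u_2$ when $m<T$ and with $Y_0=0$ when $m=T$. This gives
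\begin{equation}\label{E:G}
G_1=\sum_{m=1}^{T-1}\pi_m\,g_m(p)-\pi_T\,T\big[\delta(1-p)\big]^{T-1}u_1\Phi_T(p).
\end{equation}
The following five cases exhaust the profiles in which the proposer best responds.

\medskip\noindent\textbf{Case I ($\sigma_t=1$ for all $t$, $p\geq p^*$).} If $p<1$, then \eqref{E:G} gives $G_1<0$, so the profile is not an MBE. If $p=1$, accepting is optimal because $U(h)\leq u_1$ at every node. This is class 1.

\medskip\noindent\textbf{Case II ($\sigma_1=0$).} The proposer best responds exactly when the profile has the form in class 2. The demand is off path, so beliefs are unrestricted. If $\delta<\delta_0$, then $\delta U(h)\leq\delta u_2<u_1$ at every node, which forces $p=1>\bar p$. Suppose $\delta\geq\delta_0$. Then $\delta U(h)-u_1$ equals $\delta u_2-u_1\geq0$ in period $T-1$ and $-u_1<0$ in period $T$. Some belief over these two periods makes the respondent indifferent, and it supports any $p\leq\bar p$.

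\medskip\noindent\textbf{Case III ($p=\bar p$, $\sigma_1>0$, $\sigma_T=0$).} The profile is an MBE if and only if $\bar p>0$ and $G_1=0$. The latter is \eqref{E:attrition}. It has a solution with $\sigma_1>0$ if and only if $g_1(\bar p),\dots,g_{T-1}(\bar p)$ are neither all positive nor all negative. Since $\Phi_m$ is nondecreasing in $m$, this means $u_1\leq\delta u_2\leq u_1\Phi_{T-1}(\bar p)$, or $\delta_0\leq\delta\leq\delta_1$. In this range $\delta<1$, so $\bar p>0$. This is class 3.

\medskip\noindent\textbf{Case IV ($\bar p<p\leq p^*$, $\sigma=(1,\dots,1,0)$).} The profile is an MBE if and only if $g_{T-1}(p)=0$. If $T=2$, this says $\delta=\delta_0$. Let $T\geq3$. There is no solution at $\delta=1$. For $\delta<1$, $\Phi_{T-1}$ is continuous and strictly increasing in $p$. By \eqref{E:signs}, there is a solution in $(\bar p,p^*]$ if and only if $\delta_1<\delta\leq\delta_2$, and it is unique. This is class 4.

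\medskip\noindent\textbf{Case V ($p=p^*$, $\sigma_t=1$ for $t<T$, $0<\sigma_T<1$).} Here $\pi_{T-1}=1-\sigma_T$ and $\pi_T=\sigma_T$, so $G_1=0$ is equivalent to \eqref{E:mixing}. By \eqref{E:signs}, the right side of \eqref{E:mixing} is positive if and only if $\delta>\delta_2$. This is class 5.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:rate}]
Let $T\geq3$, $\delta=\delta_2(T)$ and $z=\delta(1-p^*)$. Collecting powers of $z$ in \eqref{E:thresholds} gives
\[
(1-\delta)\sum_{s=1}^{T-2}sz^{s-1}=\frac{\delta u_2-u_1}{u_1}\,(T-1)\,z^{T-2}.
\]
The sum is at least $1$ and $z\leq1-p^*$, so $1-\delta$ vanishes exponentially. Hence $\delta^{T-2}\to1$. By dominated convergence the sum tends to $(p^*)^{-2}$, which proves the first claim.

For fixed $\delta<1$, we have $\phi_\ell(\bar p)\geq1+(1-\delta)\ell$, so $\Phi_{T-1}(\bar p)\to\infty$. By \eqref{E:signs}, $\delta<\delta_1(T)$ for all large $T$.
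\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{C:frequent}]
Since $1-\delta\sim rD/T$, Corollary \ref{C:rate} gives $\delta_0<\delta<\delta_2(T)$ for large $T$. There is then no mixing equilibrium, and hence no breakdown.

The expansion $\Psi(\lambda,d)=1+r\sum_{s\geq1}(r+\lambda)^{s-1}d^s/(s+1)!$ shows that $\Psi$ is strictly increasing and unbounded in each argument, and tends to $1$ as $d\to0$. So $D^*$ and $\lambda$ are well defined. Write $\Delta=D/T$ and $z=\delta(1-p)$. Summing the geometric series in \eqref{E:phi} gives
\[
\Phi_m(p)=1+\frac{1-\delta}{1-z}\left(\frac{z^{-m}-1}{m(z^{-1}-1)}-1\right).
\]
Therefore $\Phi_m(p)\to\Psi(\mu,d)$ whenever $p/\Delta\to\mu$ and $m\Delta\to d>0$. Note also that $\bar p/\Delta\to\bar\lambda$.

(i) If $D<D^*$, then $\Phi_{T-1}(\bar p)\to\Psi(\bar\lambda,D)<u_2/u_1$. So $\delta>\delta_1(T)$ for large $T$, and the only MBE with delay is in class 4. For any $0<\lambda'<\lambda<\lambda''$, eventually
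\[
u_1\Phi_{T-1}(\lambda'\Delta)<\delta u_2<u_1\Phi_{T-1}(\lambda''\Delta).
\]
Hence the equilibrium acceptance probability satisfies $p/\Delta\to\lambda$. The period of agreement is a geometric random variable with parameter $p$, truncated at $T$. The stated limit follows.

(ii) If $D>D^*$, the same limit gives $\delta<\delta_1(T)$ for large $T$, so only class 3 has delay. Let $m$ be the largest index with $g_m(\bar p)\geq0$. Then $1\leq m\leq T-2$, and monotonicity gives $m\Delta\to D^*$. Since $g_{m+1}(\bar p)<0$, some distribution $\pi$ on $\{m,m+1\}$ satisfies \eqref{E:attrition}. In this MBE the real time of concession tends to $D^*$, and each earlier demand is accepted with probability $\bar p\sim\bar\lambda\Delta$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{P:exante}]
(i) Let $F(q)$ be the respondent's ex-ante payoff from the acceptance probability $q$ against $\sigma=(1,\dots,1,0)$. By \eqref{E:run2}, $F'(q)=-g_{T-1}(q)$ for $q<1$. In a deadline equilibrium $\delta<1$, so $\Phi_{T-1}$ is strictly increasing. Thus $F'<0$ on $[0,p)$ and $F'>0$ on $(p,1)$.

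(ii) By (i), the respondent earns less than $F(1)=u_1$ in the deadline equilibrium at $\delta=\delta_2$, where $p=p^*$. By \eqref{E:mixing}, the mixing equilibrium converges to this profile as $\delta\downarrow\delta_2$. So for $\delta$ near $\delta_2$ he earns less than $u_1$, which he could secure by always accepting.
\end{proof}

I now return to $n$ actions. The respondent's strategy does not depend on the history, so neither does the proposer's value $W_t$ in period $t$. It satisfies
\begin{equation}\label{E:bellman}
W_t=\max_x\big\{p_xv_x+\delta(1-p_x)W_{t+1}\big\},\qquad W_{T+1}=0.
\end{equation}
Call $x$ \textit{optimal in period $t$} if it attains this maximum. Condition (i) of MBE says that she makes only optimal offers.

\begin{lem}\label{L:top}
Fix an MBE, and let $k$ be its highest on-path offer.
\begin{enumerate}[(a)]
\item $W_t\geq W_{t+1}$ for all $t\leq T$. If $x$ is optimal in period $t$ and $p_x>0$, then $v_x\geq W_t$.
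\item $p_k=1$, $W_T=v_k$, and $p_x\leq v_k/v_x<1$ for every $x<k$.
\item $U(h)\leq u_k$ at every node, on or off path.
\item Every on-path offer $x<k$ has $G_x=0$ and is made on path in some period $t<T$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) The right side of \eqref{E:bellman} is nondecreasing in $W_{t+1}$, and $W_T\geq W_{T+1}$. The first claim follows by induction. If $x$ is optimal in period $t$, it follows that $W_t\leq p_xv_x+(1-p_x)W_t$, which gives the second.

(b) Suppose $p_k<1$, so that $k<n$. After a rejection at an on-path node $h\in H_k$, play remains on path, so no offer above $k$ is made. With positive probability, no later offer of $k$ is accepted. Hence $U(h)<u_k$ and $G_k<0$, which contradicts $p_k<1$.

Thus $p_k=1$ and $W_T\geq v_k$. Since $k$ is optimal in some period $t$, we also have $v_k=W_t\geq W_T$. Finally, $p_xv_x\leq W_T=v_k$ for every $x$.

(c) Suppose that after some history the proposer offers $x$ in period $t$, and $p_x>0$. By (a) and (b), $v_x\geq W_t\geq v_k$. So $x\leq k$.

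(d) By (b) and condition (iv), $0<p_x<1$, so $G_x=0$. If $x$ were made on path only in period $T$, then $G_x$ would be negative.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:gap}]
(i) Let $k\geq2$ be the highest on-path offer in an MBE. By Lemma \ref{L:top}(b), $p_{k-1}<1$. Condition (iii) then requires a node $h\in H_{k-1}$ with $u_{k-1}\leq\delta U(h)$. By Lemma \ref{L:top}(c), $k$ is sustainable.

Conversely, let $k$ be sustainable. Let the proposer always offer $k$, and let the respondent accept exactly the offers $x\geq k$. After an offer $x<k$, let him believe that the period is $T-1$. Rejecting is then worth $\delta u_k\geq u_x$. Accepting $x\geq k$ is optimal under any belief, and the proposer can do no better than $v_k$. This is an MBE.

(ii) Take an MBE whose set of on-path offers is $\{j,k\}$. By Lemma \ref{L:top}, $p_k=1$, $0<p_j<1$ and $G_j=0$. The proposer's on-path behavior remains optimal when she is restricted to $j$ and $k$. Completing it optimally in unreached periods gives an MBE of the $(j,k)$-game with the same outcome. It has delay, so it is in one of classes 3--5.

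Conversely, take an MBE of the $(j,k)$-game in one of classes 3--5. Both offers are on path in it, and $p_j\leq v_k/v_j$. Keep $p_j$, set $p_x=1$ for $x\geq k$, and set $p_x=0$ for all other $x$. Let the proposer follow her two-action strategy as long as all her past offers were $j$. After any other history, let her choose optimally between $j$ and $k$, breaking ties in favor of $k$. In period $T$, this choice is $k$.

The added offers do not raise the maximum in \eqref{E:bellman}. An offer above $k$ yields less than $v_k$, and an offer that is surely rejected yields $\delta W_{t+1}\leq W_t$. So the proposer's strategy is optimal. The gain $G_j$ is unchanged. Accepting $x\geq k$ is optimal because the proposer never offers more than $k$. After an offer $x<k$ with $x\neq j$, let the respondent believe that the period is $T-1$. Rejecting is then worth $\delta u_k\geq u_{k-1}\geq u_x$. This is an MBE with the required outcome.

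Since $\delta\geq u_{k-1}/u_k\geq u_j/u_k$, Theorem \ref{T:binary} shows that one of classes 3--5 is nonempty.

(iii) The inequality says that some $k\geq2$ is sustainable. If so, (ii) gives an MBE with delay. Conversely, in an MBE with delay some on-path offer is rejected with positive probability. By Lemma \ref{L:top}(b), it is below the highest on-path offer $k$. So $k\geq2$, and $k$ is sustainable by (i).
\end{proof}

The next lemma supplies the estimates behind Theorem \ref{T:patient}.

\begin{lem}\label{L:ineq}
Let $p\in[0,1)$.
\begin{enumerate}[(a)]
\item For $m\geq1$, $\Phi_{m+1}(p)\geq\delta^{-1/2}\Phi_m(p)$. In particular, $\Phi_m(p)\geq\delta^{-(m-1)/2}$.
\item In the notation of Lemma \ref{L:run}, if $m\geq1$ and $\delta Y_0\geq u\Phi_m(p)$, then $Y_m\geq\delta^{(m-1)/2}u$.
\item For $m\geq0$ and $\bar p,p^*$ as in \eqref{E:ps}, $\phi_m(\bar p)\leq\delta^{-m/2}\Phi_{m+1}(p^*)$.
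\end{enumerate}
\end{lem}

\begin{proof}
Let $z=\delta(1-p)\leq\delta$. By \eqref{E:phi}, $\phi_{\ell+1}=1+(\phi_\ell-\delta)/z\geq\phi_\ell/\delta$, with equality when $p=0$. In particular, $\phi_\ell(0)=\delta^{-\ell}$.

(a) We have
\[
\Phi_{m+1}=\frac1m\sum_{\ell=0}^{m-1}\left(\frac{m-\ell}{m+1}\,\phi_\ell+\frac{\ell+1}{m+1}\,\phi_{\ell+1}\right)
\geq\frac1m\sum_{\ell=0}^{m-1}\phi_\ell\left(1+\frac{\ell+1}{m+1}\big(\delta^{-1}-1\big)\right).
\]
Both factors in the last summand are nondecreasing in $\ell$, and the second has average $(1+\delta^{-1})/2\geq\delta^{-1/2}$. Chebyshev's sum inequality gives the claim.

(b) By \eqref{E:run1}, $\delta Y_m\geq u\big(1-z^m[\phi_m(p)-\Phi_m(p)]\big)$. By \eqref{E:phi},
\[
z^m\big[\phi_m(p)-\Phi_m(p)\big]=(1-\delta)\sum_{s=1}^m\frac sm\,z^{m-s}.
\]
This is nondecreasing in $z$, so it is at most its value at $p=0$, which is $1-\delta^m\Phi_m(0)$. Using (a), $\delta Y_m\geq u\,\delta^m\Phi_m(0)\geq u\,\delta^{(m+1)/2}$.

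(c) As a function of $1/(1-p)$, $\phi_m$ is convex. By \eqref{E:convex},
\begin{align*}
\phi_m(\bar p)&\leq\phi_m(0)+(1-\delta)\big[\phi_m(p^*)-\phi_m(0)\big]\\
&\leq\delta^{-m}+(1-\delta)(m+1)\big[\Phi_{m+1}(p^*)-\Phi_{m+1}(0)\big],
\end{align*}
where the second line uses $\phi_\ell(p^*)\geq\phi_\ell(0)$ for $\ell<m$. By (a), $\delta^{-m}\leq\delta^{-m/2}\Phi_{m+1}(0)$. By the inequality of arithmetic and geometric means,
\[
(1-\delta)(m+1)\,\delta^{m/2}\leq(1-\delta)\sum_{\ell=0}^m\delta^\ell\leq1,
\]
so $(1-\delta)(m+1)\leq\delta^{-m/2}$. Substituting these two bounds proves the claim.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{T:patient}]
If $\delta\leq\delta^*(T)$, then $\delta\leq\delta_2^{i,i+1}(T)$ for some $i$. By Theorems \ref{T:binary} and \ref{T:gap}, any MBE outcome with on-path offers $\{i,i+1\}$ is in class 3 or 4, and so has no breakdown.

Let $\delta>\delta^*(T)$. For $i<j$ we have $u_j\geq u_{i+1}$ and $p^*_{ij}\leq p^*_{i,i+1}$. Hence \eqref{E:signs} gives
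\begin{equation}\label{E:patient}
\delta u_j>u_i\,\Phi_{T-1}(p^*_{ij})\qquad\text{for all }i<j.
\end{equation}
So every action is sustainable, and in every two-action game the mixing equilibrium is the only MBE with delay. By Lemma \ref{L:top}(b) and Theorem \ref{T:gap}, the MBE outcomes with at most two on-path offers are exactly the listed ones. In each of them, at most one history leads to any given period with positive probability, so the equilibria are on-path Markov.

It remains to exclude an on-path Markov MBE with three or more on-path offers. Suppose there is one. Let $k$ be its highest on-path offer and $j$ its second highest. I will find an on-path offer $i<j$ with $G_i>0$, contrary to Lemma \ref{L:top}(d). There are two cases.

\medskip\noindent\textbf{Case I ($W_{T-1}=W_T$).} By \eqref{E:bellman}, $W_t=v_k$ for all $t\leq T$. Each on-path $x<k$ is optimal in some period $t<T$, so $p_xv_x+\delta(1-p_x)v_k=v_k$. That is, $p_x=\bar p_{xk}\leq\bar p_{jk}$. Since $\bar p_{xk}v_x<v_k$, such an $x$ is not optimal in period $T$. Every plan therefore ends with $k$.

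Let $i$ be the lowest on-path offer, so $i<j$. By \eqref{E:patient} and Lemma \ref{L:ineq}(a), $u_j>\delta^{-(T-2)/2}u_i$. By \eqref{E:patient} and Lemma \ref{L:ineq}(c),
\[
\delta u_k>u_j\,\Phi_{T-1}(p^*_{jk})>u_i\,\delta^{-(T-2)/2}\,\Phi_{T-1}(p^*_{jk})\geq u_i\,\phi_{T-2}(\bar p_{jk}).
\]
Define $Y_\ell$ as in Lemma \ref{L:run}, with $u=u_i$, $p=\bar p_{jk}$ and $Y_0=u_k$. By \eqref{E:run1}, $\delta Y_\ell>u_i$ for all $\ell\leq T-2$.

I claim that any $\ell\leq T-2$ on-path offers below $k$, followed by $k$, are worth at least $Y_\ell$ to the respondent. This holds for $\ell=0$. If it holds for $\ell-1$ and the first offer is $x$, then the sequence is worth at least
\[
p_xu_i+(1-p_x)\,\delta Y_{\ell-1}\geq\bar p_{jk}\,u_i+(1-\bar p_{jk})\,\delta Y_{\ell-1}=Y_\ell,
\]
because $u_x\geq u_i$, $p_x\leq\bar p_{jk}$ and $\delta Y_{\ell-1}>u_i$. After any on-path offer of $i$, the rest of the plan is such a sequence. So $\delta U(h)>u_i$ at every on-path $h\in H_i$, and $G_i>0$.

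\medskip\noindent\textbf{Case II ($W_{T-1}>W_T$).} I proceed in three steps.

\smallskip\noindent\textit{Step 1: offers rise over time.}\footnote{This is the familiar logic by which a seller's optimal price falls as a deadline approaches; compare \citet{gvr}.} Suppose $2\leq t\leq T-1$ and $W_t>W_{t+1}$. Then $W_t>W_T$, so an offer $x$ that is optimal in period $t$ has $p_x<1$. Hence $W_{t-1}\geq p_xv_x+\delta(1-p_x)W_t>W_t$. By induction, $W_1>\dots>W_T>W_{T+1}$. In particular, $k$ is offered only in period $T$, and every plan has length $T$. By the on-path Markov property, the entries of the plan are independent.

Let $x$ and $y$ be made on path in periods $t$ and $t'>t$, respectively. Put $w=\delta W_{t+1}$ and $w'=\delta W_{t'+1}<w$. Optimality gives
\[
p_x(v_x-w)\geq p_y(v_y-w)\qquad\text{and}\qquad p_y(v_y-w')\geq p_x(v_x-w').
\]
Adding these yields $p_y\geq p_x$. Also $p_x>0$, and $v_x\geq W_t>w$ by Lemma \ref{L:top}(a). If $v_y>v_x$, the first inequality would fail. Hence $x\leq y$.

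Let $t_0$ be the first period in which $j$ is made on path, and let $M=T-t_0$. By Lemma \ref{L:top}(d), $M\geq1$. On path, the offer is below $j$ before period $t_0$, and at most $j$ in period $t_0$. It is $j$ in every period strictly between $t_0$ and $T$, and it is $j$ or $k$ in period $T$.

\smallskip\noindent\textit{Step 2: the value of reaching $j$.} Let $Y_0$ be the respondent's on-path expected payoff at the start of period $T$. By independence, it does not depend on the earlier offers. Define $Y_\ell$ as in Lemma \ref{L:run}, with $u=u_j$ and $p=p_j$. I claim that
\begin{equation}\label{E:prize}
Y_\ell\geq\delta^{\ell/2}u_j\qquad\text{for }\ell\in\{M-1,M\}.
\end{equation}

We have $G_j=0$, and the period-$T$ terms of $G_j$ are nonpositive. So the terms from earlier periods have a nonnegative sum. They come from runs of $j$ with continuation $Y_0$. These runs have length $M$ with positive probability, and length $M-1$ otherwise.

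If $M\geq2$, then \eqref{E:run2} and $\Phi_M\geq\Phi_{M-1}$ give $\delta Y_0\geq u_j\Phi_{M-1}(p_j)$. Lemma \ref{L:ineq}(b) then gives $Y_{M-1}\geq\delta^{(M-2)/2}u_j$. If $M=1$, then \eqref{E:run2} gives $\delta Y_0\geq u_j$, which implies the same bound. This proves \eqref{E:prize} for $\ell=M-1$. It also gives
\[
Y_M=p_ju_j+(1-p_j)\,\delta Y_{M-1}\geq\delta^{M/2}u_j.
\]

\smallskip\noindent\textit{Step 3: the next lower offer is rejected.} Let $i$ be the highest on-path offer below $j$. By Step 1, in any plan that contains $i$, the offers of $i$ form a single run. The first offer above $i$ comes in period $t_0$ or $t_0+1$, that is, in period $T-\ell$ for some $\ell\in\{M-1,M\}$. So the run has length $L\leq T-1-\ell$. Conditional on the offers through period $t_0$, its expected continuation is $Y_\ell$.

By Lemma \ref{L:top}(b), $p_i\leq v_k/v_i<p^*_{ij}$. Applying \eqref{E:prize}, \eqref{E:patient}, Lemma \ref{L:ineq}(a) and the monotonicity of $\Phi$ in turn,
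\[
\delta Y_\ell\;\geq\;\delta^{\ell/2}\,\delta u_j\;>\;\delta^{\ell/2}\,u_i\,\Phi_{T-1}(p^*_{ij})\;\geq\;u_i\,\Phi_{T-1-\ell}(p^*_{ij})\;\geq\;u_i\,\Phi_L(p_i).
\]
By \eqref{E:run2}, every run of $i$ contributes positively to $G_i$. So $G_i>0$, which completes the proof.
\end{proof}

\end{document}
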